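# A Short Proof of the Criterion for Faultless Recognition by Estimate Calculating Algorithms on Binary Tables

Claude

*Autonomous unpublished manuscript*

The note concerns the four-parameter family of estimate calculating algorithms for two classes of binary rows. The training table has equally many rows from each class, and rows may repeat. The main theorem of Todorova [1] says that the extremal algorithm is faultless on all admissible tables exactly when each row is closer to every row of its own class than to any row of the other. We prove this without evaluating or bounding a binomial sum: voting on single features gives sufficiency, and an inclusion of sets gives necessity. Separately, we recover the range of working parameters and the formulas for classes generated by a monotone Boolean function.

*AMS Subj. Classification:* 62H30

*Key Words:* pattern recognition, estimate calculating algorithms, Hamming distance

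## 1. Description of the model

A binary row of length $n$ is identified with the set of its unit coordinates, a subset of $N=\{1,\dots,n\}$. The Hamming distance is $\rho(x,y)=|x\triangle y|$.

The admissible rows of the classes $K_1,K_2$ form non-empty disjoint sets $G_1,G_2$. Fix $m,t\ge1$. An *admissible pair of tables* consists of a training table
$$a_1,\dots,a_m\in G_1,\qquad b_1,\dots,b_m\in G_2$$
and a control table with $t$ rows from each class. As in [1], rows may repeat.

The algorithms go back to Zhuravlev and Nikiforov [2]. We write out the version used in [1]. The algorithm $A(k,\varepsilon,\delta_1,\delta_2)$ has integer parameters $1\le k\le n$, $\varepsilon\ge0$ and thresholds $\delta_1>0$, $\delta_2$. Let $v(x,y)$ be the number of $k$-subsets of $N$ on which $x$ and $y$ differ in at most $\varepsilon$ places. The estimates of a row $y$ are
$$\Gamma_1(y)=\sum_{i=1}^m v(a_i,y),\qquad \Gamma_2(y)=\sum_{i=1}^m v(b_i,y).$$
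The row is assigned to $K_1$ if
$$\Gamma_1(y)-\Gamma_2(y)\ge\delta_1\quad\text{and}\quad \Gamma_1(y)\ge\delta_2\bigl(\Gamma_1(y)+\Gamma_2(y)\bigr),\tag{1}$$
and to $K_2$ under the symmetric condition. Otherwise it is left unclassified.

An algorithm is *faultless* on a pair of tables if it assigns every control row to its own class. An *extremal* algorithm for the pair maximizes the number of correctly assigned control rows. It is therefore faultless exactly when some algorithm of the family is.

Our task is to prove Theorem 1 of [1] as simply as possible. The whole proof is in Section 2. Sections 3–5 treat the accompanying results of [1] and are not needed for it. The accuracy of these algorithms on tables generated by monotone functions is also the subject of an earlier paper by Terenkov [3]. We have not seen its text, so our comparisons are with [1].

## 2. Criterion for faultless recognition

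Put
$$R(G_1)=\max_{y\in G_1}\Bigl[\max_{x\in G_1}\rho(x,y)-\min_{z\in G_2}\rho(z,y)\Bigr],$$
define $R(G_2)$ symmetrically, and let $R(G)$ be the larger of the two. Thus $R(G)<0$ means that
$$\rho(x,y)<\rho(z,y)\quad\text{whenever $x,y$ lie in one class and $z$ in the other.}\tag{2}$$

**Theorem 1** ([1, Theorem 1]). *The extremal algorithm is faultless on every admissible pair of tables if and only if $R(G)<0$.*

**Proof.** *I. Sufficiency.* Assume (2) and take the algorithm $A(1,0,m,\frac12)$. Then $v(x,y)$ counts the coordinates at which $x$ and $y$ agree, so $v(x,y)=n-\rho(x,y)$. For any training table and any $y\in G_1$,
$$\Gamma_1(y)-\Gamma_2(y)=\sum_{i=1}^m\bigl(\rho(b_i,y)-\rho(a_i,y)\bigr)\ge m,$$
because every term is a positive integer. In particular $\Gamma_1(y)$ exceeds half of $\Gamma_1(y)+\Gamma_2(y)$, so (1) holds. The case $y\in G_2$ is symmetric.

*II. Necessity.* Let $k,\varepsilon$ be arbitrary. Renumbering the coordinates permutes the $k$-subsets, so $v(x,y)=V(\rho(x,y))$, where

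> $V(d)$ is the number of $k$-subsets of $N$ with at most $\varepsilon$ elements in $\{1,\dots,d\}$.

A set counted by $V(d+1)$ is also counted by $V(d)$. Hence $V$ is non-increasing.

Suppose that (2) fails, say $\rho(x,y)\ge\rho(z,y)$ with $x,y\in G_1$ and $z\in G_2$. Take all $a_i=x$, all $b_i=z$, and a control table containing $y$. For every algorithm of the family,
$$\Gamma_1(y)=mV(\rho(x,y))\le mV(\rho(z,y))=\Gamma_2(y).$$
So no algorithm assigns $y$ to $K_1$. ∎

Part I also gives the following.

**Corollary 1.** *If $R(G)<0$, the single algorithm $A(1,0,m,\frac12)$, which does not depend on $G_1,G_2$, is faultless on every admissible pair.*

Nothing depends on allowing the boundary value $\delta_2=\frac12$. In Part I we have $\Gamma_1+\Gamma_2\le2mn$, so $\delta_2=\frac12+\frac1{4n}$ works too.

## 3. Structure of the set of faultless parameters

The proof in [1] exhibits a range of working parameters, although the theorem does not mention it. This range can also be obtained without calculation, together with a converse for $k$ and $\varepsilon$. Let $\mu$ be the distance between $G_1$ and $G_2$, and let $M$ be the larger of their diameters.

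**Theorem 2.** *Let $R(G)<0$ and fix $k,\varepsilon$. There are thresholds making $A(k,\varepsilon,\delta_1,\delta_2)$ faultless on every admissible pair if and only if*
$$\varepsilon<k,\qquad \varepsilon<\mu,\qquad M\le n-k+\varepsilon.\tag{3}$$
*In that case any $0<\delta_1\le m$ and $\delta_2\le V(M)/(V(M)+V(\mu))$ will do.*

**Proof.** If $\varepsilon\ge k$, then $V$ is constant and no row is classified. Let $\varepsilon<k$. Then $V(d)$ counts the $k$-subsets whose $(\varepsilon+1)$-th smallest element exceeds $d$. The possible values of that element are exactly $\varepsilon+1,\dots,n-k+\varepsilon+1$. We have $V(p)>V(q)$ precisely when one of these values lies in $(p,q]$, that is,
$$V(p)>V(q)\iff p<q,\quad \varepsilon<q,\quad p\le n-k+\varepsilon.\tag{4}$$

Assume (3). For every triple in (2), the distances $p=\rho(x,y)\le M$ and $q=\rho(z,y)\ge\mu$ satisfy the right side of (4). So the estimate of $y$ for its own class exceeds the other estimate by at least $m$. The first estimate is at least $mV(M)>0$ and the second is at most $mV(\mu)$, which gives the condition on $\delta_2$.

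Conversely, if the algorithm is always faultless, the tables with repeated rows force $V(p)>V(q)$ for every such triple. Apply (4) to a triple with $q=\mu$ and to a triple with $p=M$ to obtain (3). ∎

The last two conditions in (3) and the bounds on the thresholds are those of [1]. The necessary condition $\varepsilon<k$ is not stated there.

## 4. Structure of the classes generated by a monotone function

Let $f$ be a non-constant monotone Boolean function and put $D_j=f^{-1}(j)$. Let $B$ be the set of limit points, that is, of rows having a neighbour at which $f$ takes the other value. For an integer $\varphi\ge0$ put
$$D_j^\varphi=\{x\in D_j:\rho(x,B)\ge\varphi\},\qquad j=0,1.$$
When both sets are non-empty, we take them as the two classes and write $R_j(\varphi)=R(D_j^\varphi)$. By Theorem 1, recognition is always faultless exactly when $R_1(\varphi)$ and $R_0(\varphi)$ are both negative.

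One identity yields Theorems 2 and 3 of [1], with a correction noted below. Write $\bar x=N\setminus x$.

**Lemma 1.** *Let $L$ be a non-empty, downward closed set of rows, and let $W$ be the set of its maximal elements. Then $\rho(x,L)=\min_{z\in W}|x\setminus z|$.*

**Proof.** Each $u\in L$ is contained in some $z\in W$, and then $\rho(x,u)\ge|x\setminus z|$. Equality holds for $u=x\cap z\in L$. ∎

**Theorem 3.** *The set $D_1^\varphi$ is upward closed and $D_0^\varphi$ is downward closed. Suppose both are non-empty. Let $W_1$ consist of the minimal elements of the first, and $W_0$ of the maximal elements of the second. Then*
$$R_1(\varphi)=n-\min_{x\in W_1}\Bigl\{\min_{y\in W_1}|x\cap y|+\min_{z\in W_0}|x\setminus z|\Bigr\},\tag{5}$$
$$R_0(\varphi)=n-\min_{x\in W_0}\Bigl\{\min_{y\in W_0}|\bar x\cap\bar y|+\min_{z\in W_1}|z\setminus x|\Bigr\}.\tag{6}$$

**Proof.** Let $x\in D_1$. Every limit point is within distance $1$ of $D_0$, and the penultimate vertex of a shortest path from $x$ to $D_0$ is a limit point. Hence
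$$\rho(x,B)=\rho(x,D_0)-1.\tag{7}$$
By Lemma 1 this quantity does not decrease when $x$ is enlarged, so $D_1^\varphi$ is upward closed. Complementation preserves distances and reverses inclusion, so the same argument shows that $D_0^\varphi$ is downward closed.

Apply Lemma 1 to $\{\bar y:y\in D_1^\varphi\}$, using $\rho(x,y)=n-\rho(x,\bar y)$, and then to $D_0^\varphi$. This gives
$$\max_{y\in D_1^\varphi}\rho(x,y)-\min_{z\in D_0^\varphi}\rho(x,z)=n-\min_{y\in W_1}|x\cap y|-\min_{z\in W_0}|x\setminus z|.$$
The right side does not increase when $x$ is enlarged, so its maximum over $D_1^\varphi$ is attained in $W_1$. This proves (5), and complementation gives (6). ∎

Formula (11) of [1] is printed with $|x\cap y|$ and $|x\setminus z|$ in place of the terms in (6). For $n=1$, $f=x_1$, $\varphi=0$ it gives $1$, whereas $R_0(0)=-1$. The duality argument of [1], which we have followed, leads to (6).

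## 5. Concluding remarks

**What has been simplified.** The sufficiency proof in [1] introduces $\mu$ and $M$ and checks that a system of constraints on $k,\varepsilon$ is solvable. It then expands the estimates as sums of products of binomial coefficients, uses a strict inequality between such sums, and derives three bounds on ratios in order to choose $\delta_2$. The proof in Section 2 needs none of these steps. The pair $(k,\varepsilon)=(1,0)$ is implicit in the solvability check of [1], and the simplification comes from working with that pair alone.

The table with repeated rows in Part II is taken from [1]. The weak and strict monotonicity of $V$ are used there without proof, and both are proved above.

**Related ideas.** Condition (2) is the *strict separation* property of Balcan, Blum and Vempala [4]. Ackerman and Dasgupta [5, Observation 3.2] note that it is the condition under which any choice of one representative per cluster recovers the clusters by the nearest-point rule. That is the case $m=1$ of the algorithm in Corollary 1. The monotonicity of $V$ is a classical stochastic ordering of hypergeometric distributions (see [6] for general results). The use of an order statistic in Theorem 2 is the standard link between the hypergeometric and negative hypergeometric distributions.

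**Repeated rows are essential to Theorem 1.** Take $G_1=\{00,01\}$, $G_2=\{10,11\}$ and $m=2$, so that $R(G)=0$. On a training table without repetitions, $A(1,0,2,\frac12)$ gives each row the estimate $3$ for its own class and $1$ for the other. It is therefore faultless on such tables.

**The number of recognizable functions.** The closing count of [1] also follows quickly. Let $n\ge8$ and $h=\lfloor n/2\rfloor$. Let $f$ be $0$ on rows with fewer than $h$ units, $1$ on rows with more than $h$ units, and arbitrary on the rest. There are $2^{\binom nh}$ such functions, all monotone.

Take $\varphi=h-1$. By (7) and its dual, $D_1^\varphi$ contains $N$ and only rows with at least $n-2$ units, while $D_0^\varphi$ contains $\varnothing$ and only rows with at most one unit. Thus $M\le4<n-3\le\mu$, and (2) holds.

Kleitman [7] proved that the binary logarithm of the number of all monotone functions of $n$ variables is asymptotic to $\binom nh$. The same asymptotic therefore holds for the monotone functions for which some $\varphi$ gives non-empty classes and faultless recognition on every admissible pair.
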